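\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\RR{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\col}{\operatorname{col}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:\ }}{\hfill$\Box$\par\medskip}

\title{The Sharp Rank Threshold for Recovering a Low-Rank Matrix from Its ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix with Gaussian factors of rank $r\geq2$ is shown to be determined by its positive entries up to the sharp threshold $r=(1-1/\sqrt2)\,n$, and to be efficiently recoverable from them at ranks proportional to $n$.
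\end{abstract}

\section{Introduction}
Take a ReLU layer with $r$ inputs and $n$ neurons, and feed it $m$ samples.
The weight vectors $u_i$ are the rows of $U\in\RR^{n\times r}$, the samples $v_j$ are the rows of $V\in\RR^{m\times r}$, and all entries are independent $\mathcal N(0,1)$ variables.
The two factors play the same role, and we take $r\leq n\leq m$.
The pre-activations and the activations are
\begin{align}
    M=UV^T/\sqrt r,\qquad Y_{ij}=\sigma(M_{ij}-b),
\end{align}
where $\sigma$ is the positive part and $b\in\RR$ is fixed and known.
Knowing $Y$ amounts to knowing the mask $\Omega=\{(i,j):M_{ij}>b\}$ and the entries of $M$ on it.
Put $p=\PP(g>b)$, where $g\sim\mathcal N(0,1)$.

We write $P_\Omega$ for the map that sets the entries outside $\Omega$ to zero, $U_I$ for the rows of $U$ indexed by $I$, and $\norm{\cdot}$ for the Euclidean and spectral norms.
Matrices of rank $r$ form a manifold of dimension $r(n+m-r)$, whose tangent space at $UV^T$ is
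\begin{align}
    T=\{\dot UV^T+U\dot V^T:\ \dot U\in\RR^{n\times r},\ \dot V\in\RR^{m\times r}\}.
\end{align}
\emph{Generic} means outside a proper algebraic subset.
A mask $\Omega$ is \emph{rigid} if $P_\Omega$ is injective on $T$ for generic $U,V$.
Injectivity at one pair of full rank is enough for this, because it is certified by a nonzero minor of the Jacobian of $(U,V)\mapsto P_\Omega(UV^T)$.

Recovering $M$ from $Y$ is known as ReLU matrix decomposition \cite{Saul}, and as matrix completion with truncated or ReLU sampling \cite{Naik,Liu}.
It is a basic model of data missing not at random, and it raises two questions:
\begin{enumerate}
    \item Up to which rank does $Y$ determine $M$?
    \item Up to which rank can $M$ be computed efficiently?
\end{enumerate}
Guarantees for random sampling \cite{KMO,Yan} do not apply, since $\Omega$ is a function of $M$.
The methods of \cite{Ganti,BC} for nonlinear or value-dependent observations give approximate estimates.
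The spectral gap condition of \cite{BJ} allows the mask to depend on the matrix, but for $m=n$ it needs order $nr^2$ entries, which limits it to $r=O(\sqrt n)$.
The closest work is \cite{Liu}, where uniqueness and local strong convexity are proved for the symmetric model $UU^T$ with $r=O(\log n)$, and the initialization is justified by experiments.
Uniqueness for a given mask is a question of rigidity theory \cite{SC,KTT}.
Pseudorandom graphs have been studied for the related Euclidean rigidity problem \cite{KLM}, with bounds that fall short of the parameter count.

\section{Main Results}
Our main theorem answers the first question with the sharp constant, and the second up to a constant factor.
\begin{theorem}\label{thm:main}
    Fix $b\in\RR$ and $\epsilon>0$, and let $n\to\infty$ with $\log m=o(n)$.
    Each of the following holds with probability tending to one.
    \begin{enumerate}
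    \item Suppose that $r/\log m\to\infty$, or that $b=0$ and $r\geq2$.
    If $r(n+m-r)\leq(p-\epsilon)nm$, then $M$ is the only matrix of rank at most $r$ that has the observed entries on $\Omega$.
    \item If $r(n+m-r)\geq(p+\epsilon)nm$, then infinitely many matrices of rank $r$ produce the same $Y$.
    \item There is $c=c(b)>0$ such that, if $\log^4m\leq r\leq cn$, then the iteration \eqref{eq:iter} computes from $Y,b,r$ matrices $X^{(k)}$ with
    \begin{align}
        \|X^{(k)}-M\|_F\leq(1-c)^k\norm{M}_F,\quad\forall\,k\geq0.
    \end{align}
    Each step takes a bounded number of matrix products and singular value decompositions.
    \end{enumerate}
\end{theorem}
The threshold is therefore $(1-r/n)(1-r/m)=1-p$.
For $m=n$ and $b=0$ this is $r=(1-1/\sqrt2)\,n\approx0.293\,n$.
The constant in the third statement is small, and we do not know whether an efficient algorithm can reach the threshold itself.

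We begin the proof with three lemmas.
The first two concern the equation $AXB^T=0$, which every $X\in T$ satisfies when $AU=0$ and $BV=0$.
This is the duality between matrix completion and tensor codes described in \cite{BDGGL}.
The first lemma applies to these codes the argument by which symmetric codes are shown to achieve capacity on the erasure channel \cite{Kudekar,KCP}.

\begin{lemma}\label{lem:block}
    Let $N\geq3$ and $1\leq s,t\leq N$.
    Let $A\in\RR^{s\times N}$ and $B\in\RR^{t\times N}$ be generic, and put $z_{(i,j)}=A_{:i}B_{:j}^T$.
    Let $E\subset[N]^2$ contain each element independently with probability $q$, where $0<q\leq st/N^2-\epsilon$.
    Then, for an absolute constant $c>0$ and every $e\in[N]^2$,
    \begin{align*}
        h(q):=\PP\big(z_e\in\operatorname{span}\{z_f:f\in E\setminus\{e\}\}\big)\leq\frac2\epsilon\,N^{-c\epsilon}.
    \end{align*}
\end{lemma}
\begin{proof}
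    By genericity, the rank of any subfamily of the $z_f$ is invariant under permutations of the rows and of the columns of $[N]^2$.
    So $h$ does not depend on $e$.
    As a function of $q\in[0,1]$, the expected rank of $\{z_f:f\in E\}$ goes from $0$ to $st$ and has derivative $N^2(1-h(q))$.
    Since $h$ is nondecreasing, for $q'=q+\epsilon/2$ we obtain
    \begin{align*}
        q+\epsilon\leq\frac{st}{N^2}=\int_0^1(1-h)\leq q'+1-h(q').
    \end{align*}
    Thus $h(q')\leq1-\epsilon/2$. We may assume that $h(q)>0$.

    Talagrand's inequality \cite{Talagrand} states that if an increasing event of independent Bernoulli$(q)$ bits has probability $h(q)$, and each bit is pivotal with probability at most $\iota$, then $h'\geq c_0h(1-h)\log(1/\iota)$ for an absolute constant $c_0>0$.
    By Russo's formula, the pivotal probabilities sum to $h'$.
    In our case they are constant on the orbits of the stabilizer of $e$, which have sizes $N-1$, $N-1$ and $(N-1)^2$.
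    Hence either $h'\geq\sqrt{N-1}$, or we can take $\iota=1/\sqrt{N-1}$.
    In both cases $h'\geq2c\,h(1-h)\log N$.
    Integrating the derivative of $\log\frac h{1-h}$ over $[q,q']$ proves the bound.
\end{proof}

The second lemma will remove the few entries that the first leaves undetermined.
\begin{lemma}\label{lem:sparse}
    Let $F\subset[n]\times[m]$ have at most $D_1$ elements in each row and at most $D_2$ in each column, and let $t>D_1$ be an integer.
    There are a matrix $A$ with at most $|F|/(t-D_1)+D_2$ rows and a matrix $B$ with $t$ rows such that no nonzero $X$ supported on $F$ satisfies $AXB^T=0$.
\end{lemma}
\begin{proof}
    Choose $B\in\RR^{t\times m}$ in which every set of at most $t$ columns is independent.
    We build $A$ one row at a time.
    Along the way we keep subspaces $R_j\subset\RR^n$ such that $R_j$ contains the $j$-th column of every solution $X$.
    Initially, $R_j$ consists of the vectors supported on column $j$ of $F$.

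    Let $S_i$ be the set of $j$ for which the $i$-th coordinate does not vanish identically on $R_j$.
    Note that $|S_i|\leq D_1$.
    If $|\bigcup_iS_i|>t$, then by adding indices one at a time we find $I\subset[n]$ such that $S=\bigcup_{i\in I}S_i$ has size in $(t-D_1,t]$.
    Otherwise take $I=[n]$ and $S=\bigcup_iS_i$.
    A generic vector $a$ supported on $I$ is orthogonal to $R_j$ exactly when $j\notin S$.
    Append $a^T$ to $A$.
    For any solution $X$, the vector $a^TX$ has at most $t$ nonzero entries and satisfies $a^TXB^T=0$, so it is zero.
    We may therefore replace each $R_j$ by $R_j\cap a^\perp$, and repeat until all $R_j$ are zero.

    A step of the first kind lowers $\sum_j\dim R_j$, which starts at $|F|$, by more than $t-D_1$.
    A step of the second kind lowers $\max_j\dim R_j$, which is at most $D_2$, by one.
\end{proof}

The third lemma passes from rigidity to uniqueness.
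Its second statement is an analogue of Tanigawa's theorem on vertex-redundant rigidity \cite{Tanigawa} (see \cite{JJT} for related criteria in matrix completion), and the tangent space argument is Connelly's \cite{Connelly}.
\begin{lemma}\label{lem:global}
    Let $n,m>r$, and let $U,V$ be generic.
    \begin{enumerate}
    \item If $H\in T$ vanishes on $I\times J$ and $|I|\geq r$, then every row of $H$, restricted to $J$, lies in $\col(V_J)$.
    In particular, a row with $r$ zeros in $J$ vanishes on $J$.
    The same holds with rows and columns exchanged.
    \item Let $\Omega$ be a rigid mask that has at least $r$ elements in each row and stays rigid when any one row of the matrix is deleted.
    Then no other matrix of rank at most $r$ agrees with $UV^T$ on $\Omega$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    \begin{enumerate}
    \item We have $U_I\dot V_J^T=-\dot U_IV_J^T$, and $U_I$ has a left inverse.
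    So $\dot V_J^T=GV_J^T$ for some $G$, and $H_{:J}=(\dot U+UG)V_J^T$.
    Moreover, any $r$ rows of $V$ are independent.

    \item Let $\Psi(U,V)=P_\Omega(UV^T)$, and let $\mathcal Z$ be the Zariski closure of the image of $\Psi$.
    It is irreducible, its dimension is the generic rank of $d\Psi$, and its singular points form a proper algebraic subset.
    So for generic $U,V$, the Zariski tangent space of $\mathcal Z$ at $\Psi(U,V)$ equals the image of $d\Psi(U,V)$, which is $P_\Omega T$.
    If $\Psi(U',V')=\Psi(U,V)$, then this space also contains the image of $d\Psi(U',V')$.

    Let $y$ be a column of $V'$, and let $i\in[n]$.
    By the above, $P_\Omega(e_iy^T)=P_\Omega H$ for some $H\in T$.
    Since $\Omega$ is rigid without row $i$, the matrix $H$ vanishes outside that row.
    By the first statement, its $i$-th row is $(Vc_i)^T$ for some $c_i\in\RR^r$.
    Hence $y-Vc_i$ vanishes at the observed positions of row $i$.

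    Now form the matrix whose $i$-th row is $U_{i1}(y-Vc_i)^T$.
    It lies in $T$ and vanishes on $\Omega$, so it is zero.
    This gives $y\in\col(V)$.
    Every row of $U'V'^T-UV^T$ therefore lies in $\col(V)$ and has $r$ zeros, so it is zero.
    \end{enumerate}
\end{proof}

Theorem \ref{thm:main} will be deduced from the next two theorems.
The first involves no randomness.
It applies, for instance, to the mask $\{(i,j):i-j\text{ is a square modulo }n\}$ for a large prime $n=m$.
\begin{theorem}[Deterministic Masks]\label{thm:mask}
    For every $p\in(0,1)$ and $\epsilon>0$ there are $\eta>0$ and $n_0$ with the following property.
    Let $m\geq n\geq n_0$ and $1\leq r\leq n$, with $r(n+m-r)\leq(p-\epsilon)nm$.
    Let $\Omega\subset[n]\times[m]$ be any mask such that:
    \begin{enumerate}
    \item the matrix $\Delta_{ij}=\mathbf 1\{(i,j)\in\Omega\}-p$ satisfies $\norm\Delta\leq\eta\sqrt{nm}$;
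    \item $\Omega$ has at least $r+\epsilon m$ elements in each row and at least $r+\epsilon n$ in each column.
    \end{enumerate}
    Then, for generic $U,V$, no other matrix of rank at most $r$ agrees with $UV^T$ on $\Omega$.
\end{theorem}
\begin{proof}
    For large $n$, deleting a row preserves the hypotheses with $\epsilon/2$ and $2\eta$ in place of $\epsilon$ and $\eta$.
    By Lemma \ref{lem:global}, it thus suffices to prove that $\Omega$ is rigid.

    Put $q=1-p$ and $\theta=\epsilon/48$.
    The condition on $r$ reads $(1-r/n)(1-r/m)\geq q+\epsilon$.
    For $N\geq8/\epsilon$, let
    \begin{align*}
        s=\lfloor(1-r/n-\epsilon/8)N\rfloor,\qquad t=\lfloor(1-r/m-\epsilon/8)N\rfloor,
    \end{align*}
    so that $st/N^2\geq q+\epsilon/2$.
    Fix $N$, depending only on $\epsilon$, for which Lemma \ref{lem:block} gives $h(q)\leq\theta^2$.
    Let $A,B$ and $z_e$ be as in that lemma.

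    \emph{Random blocks.}
    Draw row indices $i_1,\ldots,i_N$ and column indices $j_1,\ldots,j_N$ independently and uniformly.
    The probability that $\Omega$ shows a given pattern on them is the expectation of a product of $N^2$ indicators.
    Replace these one at a time by the constant $p$ or $q$.
    When the factor at $(i_k,j_l)$ is replaced and all other indices are fixed, the remaining factors have the form $x_{i_k}y_{j_l}$ with $x\in[0,1]^n$ and $y\in[0,1]^m$.
    So the expectation changes by at most $\sup_{x,y}|x^T\Delta y|/(nm)\leq\eta$.
    Drawing without replacement changes the law by at most $2N^2/n$ in total variation.
    Hence, for small $\eta$ and large $n_0$, the set of missing positions in a random $N\times N$ submatrix is within total variation distance $\theta^2$ of the set $E$ of Lemma \ref{lem:block}.

    Split the rows and the columns at random into groups of size $N$, leaving over fewer than $N$ of each.
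    This cuts the matrix into $N\times N$ blocks.
    Call a missing position $e$ of a block \emph{unresolved} if $z_e$ is spanned by the $z_f$ of the other missing positions of that block.
    The expected number of unresolved positions is at most $2\theta^2nm$, and we fix a splitting that meets this bound.
    Remove the leftover rows and columns, the rows with more than $\theta m$ unresolved positions, and the columns with more than $\theta n$.
    What remains is a set $I\times J$ with $|I|\geq(1-3\theta)n$ and $|J|\geq(1-3\theta)m$.
    Let $F$ be the set of unresolved positions in it.

    \emph{Rigidity on $I\times J$.}
    Form the block diagonal matrix with one copy of $A$ for each row group, and let $A_0$ consist of its columns indexed by $I$.
    Define $B_0$ from $B$ and $J$ in the same way.
    Suppose that $X\in\RR^{I\times J}$ vanishes on $\Omega$ and $A_0XB_0^T=0$.
    Extending $X$ by zero, we get $\sum_eX_ez_e=0$ in each block.
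    So $X$ is supported on $F$.

    Apply Lemma \ref{lem:sparse} to $F$ with $D_1=\theta m$, $D_2=\theta n$, and $\lceil2\theta m\rceil$ in the role of $t$.
    It gives $A_1$ with at most $3\theta n$ rows and $B_1$ with at most $3\theta m$ rows.
    Stack $A_0,A_1$ into $\bar A$, and $B_0,B_1$ into $\bar B$.
    Then no nonzero $X$ that vanishes on $\Omega$ satisfies $\bar AX\bar B^T=0$.
    The number of rows of $\bar A$ is at most
    \begin{align*}
        (1-\epsilon/8)n-r+3\theta n=(1-3\theta)n-r\leq|I|-r,
    \end{align*}
    and likewise $\bar B$ has at most $|J|-r$ rows.
    So there are factors $\bar U,\bar V$ of rank $r$ with $\bar A\bar U=0$ and $\bar B\bar V=0$.
    The map $P_\Omega$ is injective on the tangent space at this pair, and thus $\Omega$ is rigid on $I\times J$.

    \emph{The removed rows and columns.}
    Let $U,V$ be generic, and let $H\in T$ vanish on $\Omega$.
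    We have just shown that $H$ vanishes on $I\times J$.
    Every row has at least $r+\epsilon m-3\theta m\geq r$ observed positions in $J$, so $H$ vanishes on $[n]\times J$ by Lemma \ref{lem:global}.
    The same lemma, applied to the columns, now gives $H=0$.
\end{proof}

The algorithm needs a quantitative form of rigidity, and for this the dependence of $\Omega$ on $M$ matters.
We cancel it by giving the observed entries signed weights.
Fix a smooth function $w$ with compact support in $(b,\infty)$ such that $\phi=w-1$ satisfies
\begin{align}\label{eq:moments}
    \E[\phi(g)g^k]=0,\quad k=0,1,2,3.
\end{align}
One can take a nonnegative bump function times a cubic polynomial, since \eqref{eq:moments} is then a positive definite linear system for the coefficients.
Put $\chi(z)=z\phi(z)$, which is a Lipschitz function.
Scalar functions act entrywise, and $\circ$ is the entrywise product.

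\begin{theorem}[Conditioning]\label{thm:cond}
    For every $\eta>0$ there is $c=c(w,\eta)>0$ such that, if $\log^4m\leq r\leq cn$, then with probability tending to one:
    \begin{enumerate}
    \item $\norm{\chi(M)}\leq\eta\sqrt{nm/r}$.
    \item $\big|\sum_{i,j}\phi(M_{ij})H_{ij}^2\big|\leq\eta\norm H_F^2$ for all $H\in T$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    We use Gaussian concentration, Bernstein's inequality and nets of the sphere \cite{Vershynin}.
    We also use that a standard Gaussian $k\times r$ matrix $G$ satisfies $|\norm{Gx}-\sqrt k|\leq\sqrt r+\tau$ for all unit $x$, except with probability $2e^{-\tau^2/2}$.
    Below, $C$ denotes constants that depend only on $w$.
    We first choose a large integer $K$, and then a small $c$.
    Positive constants $c_K$ may depend on $K$, but not on $c$.

    Split $[n]$ into groups of size between $Kr$ and $2Kr$.
    Put $\mu=C\sqrt{\log m/r}$ and $\Lambda=\sqrt{r\log K}$, and note that $r\mu^3\to0$.
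    By union bounds, with probability tending to one we have
    \begin{align}\label{eq:U}
        \big|\inner{u_i,u_{i'}}/r-\mathbf 1\{i=i'\}\big|\leq\mu,\qquad\norm{U_I}^2\leq CKr,\qquad\norm{U_S}\leq C\Lambda,
    \end{align}
    for all $i,i'$, all groups $I$, and all $S\subset I$ with $|S|\leq r$.
    Fix such a $U$ and a group $I$.
    Let $v\sim\mathcal N(0,I_r)$ and $z=U_Iv/\sqrt r$.

    For $i\neq i'$ and a monomial $\psi$ of degree at most two, $\E[\phi(z_i)\phi(z_{i'})\psi(z_i,z_{i'})]$ is a smooth function of the covariance of $(z_i,z_{i'})$ near the identity.
    By differentiating the density, its derivatives of order at most two at the identity have the form $\E[\phi(g)\phi(g')\tilde\psi(g,g')]$, with $g,g'$ independent and $\tilde\psi$ a polynomial of degree at most six.
    Each monomial of $\tilde\psi$ has degree at most three in one of the two variables, so these derivatives vanish by \eqref{eq:moments}.
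    The expectation is therefore $O(\mu^3)$.
    The projection of $v$ onto the span of $u_i,u_{i'}$ is a linear function of $(z_i,z_{i'})$ of bounded norm, and the rest of $v$ is independent of this pair.
    It follows that
    \begin{align}\label{eq:pair}
        |\E\,\phi(z_i)\phi(z_{i'})|+|\E\,\chi(z_i)\chi(z_{i'})|+\norm{\E\,\phi(z_i)\phi(z_{i'})vv^T}\leq C\mu^3,\quad\forall\,i\neq i'.
    \end{align}
    For $i=i'$ the left side is at most $C$.
    The same reasoning in one variable gives $\norm{\E\,\phi(z_i)vv^T}\leq C\mu$.
    \begin{enumerate}
    \item Let $x\in\RR^I$ be a unit vector.
    By \eqref{eq:pair}, the second moment of $\inner{x,\chi(z)}$ is at most $C+CKr\mu^3\leq2C$.
    This variable is $C\sqrt K$-Lipschitz in $v$, and hence sub-Gaussian.
    By Bernstein's inequality, $\norm{x^T\chi(M_I)}^2\leq Cm$ except with probability $2e^{-c_Km}$.
    For small $c$ we can take a union bound over a $\frac12$-net of size $5^{2Kr}$ and over the groups.
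    This gives
    \begin{align*}
        \norm{\chi(M)}^2\leq\sum_I\norm{\chi(M_I)}^2\leq\frac{Cnm}{Kr},
    \end{align*}
    which suffices for large $K$.

    \item Write $H=\dot UV^T+U\dot V^T$ with $V^T\dot V=0$, as we always can.
    The two terms are then orthogonal, so with probability tending to one, for all $H\in T$,
    \begin{align}\label{eq:H}
        \norm H_F^2\geq\tfrac12\big(m\|\dot U\|_F^2+n\|\dot V\|_F^2\big).
    \end{align}
    Bernstein's inequality and a net give $\|\sum_j\phi(M_{ij})v_jv_j^T\|\leq C(\mu+\sqrt{r/m})m$ for all $i$.
    Exchanging the roles of $U$ and $V$ gives $\|\sum_i\phi(M_{ij})u_iu_i^T\|\leq C(\mu+\sqrt{r/n})n$ for all $j$.
    So the two square terms in the expansion of $H_{ij}^2$ contribute at most $C(\mu+\sqrt c)\norm H_F^2$.

    For the cross term, define $\Phi(v,y)=U_I^T(\phi(z)\circ y)$, which is linear in $y\in\RR^I$.
    We claim that with probability tending to one, for every group $I$,
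    \begin{align}\label{eq:cross}
        \sum_{j=1}^m\norm{\Phi(v_j,Gv_j)}^2\leq Cm\Lambda^2\norm G_F^2,\quad\forall\,G\in\RR^{I\times r}.
    \end{align}
    Given the claim, two applications of the Cauchy--Schwarz inequality yield
    \begin{align*}
        \Big|\sum_{i,j}\phi(M_{ij})\inner{\dot u_i,v_j}\inner{u_i,\dot v_j}\Big|
        \leq C\sqrt m\,\Lambda\,\|\dot V\|_F\sum_I\|\dot U_I\|_F
        \leq C\sqrt{\frac{nm\log K}{K}}\,\|\dot U\|_F\|\dot V\|_F.
    \end{align*}
    By \eqref{eq:H}, this is at most $C\sqrt{\log K/K}\norm H_F^2$, and the statement follows.
    We prove \eqref{eq:cross} in three steps.

    \emph{A tail bound.}
    Fix $\lambda\geq0$.
    Let $y(v)$ be either a constant unit vector, or $Gv$ with $\norm G_F\leq1$ and $\norm G\leq\lambda/\sqrt r$.
    By \eqref{eq:U} and \eqref{eq:pair},
    \begin{align*}
        \E\norm{\Phi(v,y(v))}^2=\sum_{i,i'\in I}\inner{u_i,u_{i'}}\E[\phi(z_i)\phi(z_{i'})y_iy_{i'}]\leq Cr+CKr^2\mu^4\leq2Cr.
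    \end{align*}
    Let $\bar y$ be $y$ with each coordinate clipped to $[-r^{-1/2},r^{-1/2}]$.
    The vector $y-\bar y$ has at most $r\norm y^2$ nonzero coordinates.
    Covering them by sets of size $r$ and using \eqref{eq:U}, we get $\norm{\Phi(v,y-\bar y)}\leq C\Lambda(1+\norm y^2)$.
    Hence $\norm{\Phi(v,\bar y(v))}$ has mean at most $C\Lambda$.
    Its Lipschitz constant as a function of $v$ is at most
    \begin{align*}
        \norm{U_I}\left(\norm{\phi'}_\infty\frac{\norm{U_I}}{r}+\norm\phi_\infty\frac{\lambda}{\sqrt r}\right)\leq CK(1+\lambda).
    \end{align*}
    Gaussian concentration, applied to this function and to $\norm{y(v)}$, gives
    \begin{align}\label{eq:tail}
        \PP\big(\norm{\Phi(v,y(v))}>C\Lambda\big)\leq2\exp\left(-\frac{r}{CK^2(1+\lambda)^2}\right).
    \end{align}

    \emph{One matrix.}
    Apply \eqref{eq:tail} with $\lambda=0$ on a $\frac12$-net.
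    This gives $\kappa=\kappa(K)>0$ such that, for any fixed subspace of dimension at most $\lceil\kappa r\rceil$, we have $\norm{\Phi(v,y)}\leq C\Lambda\norm y$ on the whole subspace, except with probability $e^{-c_Kr}$.
    Now let $G$ be any fixed matrix with $\norm G_F=1$.
    Write $G=G'+G''$, where $G'$ carries the $\lceil\kappa r\rceil$ largest singular values, so that $\norm{G''}\leq1/\sqrt{\kappa r}$.
    Use the subspace bound on the range of $G'$, and \eqref{eq:tail} for $G''$.
    Except with probability $e^{-c_Kr}$, we obtain
    \begin{align}\label{eq:good}
        \norm{\Phi(v,Gv)}\leq C\Lambda(1+\norm{Gv}).
    \end{align}

    \emph{All matrices.}
    The $v_j$ are independent, so more than $m/K$ of them violate \eqref{eq:good} with probability at most $2^me^{-c_Krm/K}$.
    The sphere $\norm G_F=1$ has a $\frac12$-net of size $5^{2Kr^2}$.
    For small $c$, a union bound shows that at most $m/K$ indices violate \eqref{eq:good}, for every group and every $G$ in its net.
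    With probability tending to one, we also have $\norm V^2\leq Cm$, and $\norm{V_S}^2\leq C(m/K)\log K$ for all $S$ with $|S|\leq m/K$.
    The indices that satisfy \eqref{eq:good} contribute at most $C\Lambda^2(m+\norm V^2)$ to \eqref{eq:cross}.
    Since $\norm{\Phi(v,y)}^2\leq CKr\norm y^2$ always holds, the set $S$ of the other indices contributes at most $CKr\norm{V_S}^2\leq Cm\Lambda^2$.
    This proves \eqref{eq:cross} on the net.
    Its left side is the squared norm of a linear function of $G$, so it extends to all $G$.
    \end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
    \begin{enumerate}
    \item By passing to subsequences, we may assume that either $r\to\infty$, or $b=0$ and $r\geq2$ is constant.

    Let $r\to\infty$. We check the hypotheses of Theorem \ref{thm:mask}.
    For $i\neq i'$ and $j\neq j'$, the central limit theorem shows that $(M_{ij},M_{ij'},M_{i'j},M_{i'j'})$ converges in law to a standard Gaussian vector.
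    Therefore
    \begin{align*}
        \E\norm\Delta^4\leq\sum_{i,i',j,j'}\E[\Delta_{ij}\Delta_{ij'}\Delta_{i'j}\Delta_{i'j'}]=o(n^2m^2).
    \end{align*}
    Given $u_i$, the number of observed entries in row $i$ is binomial with success probability $\PP(g\norm{u_i}/\sqrt r>b)$.
    This equals $p$ if $b=0$.
    If $r/\log m\to\infty$, it is $p+o(1)$ uniformly in $i$ with probability tending to one.
    The same applies to the columns.
    By Hoeffding's inequality and $\log m=o(n)$, a fraction $p+o(1)$ of every row and every column is observed.
    Also $r\leq(p-\epsilon)n$, because $rm\leq r(n+m-r)$.
    So the hypotheses hold, with $\epsilon/2$, with probability tending to one.
    There are finitely many masks, and thus $(U,V)$ is almost surely generic for all of them at once, including its own.
    The conclusion follows.

    Let $b=0$ and let $r\geq2$ be constant.
    Here we chain fully observed blocks, in the spirit of \cite{Liu}.
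    The unit sphere is connected, so it is covered by a finite sequence of caps of angular radius $\pi/16$ in which consecutive caps meet.
    Let $I_k$ and $J_k$ index the $u_i$ and the $v_j$ whose directions lie in the $k$-th cap.
    With probability tending to one, all these sets have at least $r$ elements.
    The block $I_k\times J_l$ is fully observed whenever $|k-l|\leq1$.
    Let $U'V'^T/\sqrt r$ be a completion of rank at most $r$.
    The block $I_1\times J_1$ has rank $r$, so after a change of basis we have $U'_{I_1}=U_{I_1}$ and $V'_{J_1}=V_{J_1}$.
    If the factors agree on $I_k$ and $J_k$, then the blocks $I_{k+1}\times J_k$ and $I_k\times J_{k+1}$ force them to agree on $I_{k+1}$ and $J_{k+1}$.
    Hence $U'=U$ and $V'=V$.

    \item Now $r\geq pn/2$, so the count above applies and gives $|\Omega|=(p+o(1))nm<r(n+m-r)$.
    Since $(U,V)$ is generic, the restriction of $P_\Omega$ to the manifold of rank-$r$ matrices has constant rank near $M$, and this rank is at most $|\Omega|$.
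    Its fiber through $M$ is therefore locally a manifold of positive dimension.
    Almost surely, all entries of $M$ outside $\Omega$ are strictly less than $b$.
    So all points of the fiber close enough to $M$ produce the same $Y$.

    \item As in \cite{KMO}, we refine a spectral estimate by local descent.
    Let $\eta$ be small in terms of $w$, and apply Theorem \ref{thm:cond}.
    The matrix $\tilde M=M\circ w(M)=M+\chi(M)$ can be computed from $Y$, because $w$ is supported in $(b,\infty)$.
    From now on, divide $M$ and $\tilde M$ by $\sqrt{nm/r}$.
    For small $c$, the nonzero singular values of $M$ lie in $[1-\eta,1+\eta]$, and $\|\tilde M-M\|\leq\eta$.

    Using the singular bases of $\tilde M$, write each $n\times m$ matrix $H$ in four blocks, with $H_{11}$ of size $r\times r$ corresponding to the $r$ largest singular values.
    Let $H^{(0)}$ have the block $I_r$ in this position and zeros elsewhere.
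    Weyl's inequality gives $\|M-H^{(0)}\|\leq3\eta$.
    Define
    \begin{align*}
        T_0=\{H:H_{22}=0\},\qquad\mathcal K=\{H\in T_0:\ \norm{H_{11}-I_r},\norm{H_{12}},\norm{H_{21}}\leq3\eta\}.
    \end{align*}
    For $H\in\mathcal K$, let $S(H)$ have lower right block $H_{21}H_{11}^{-1}H_{12}$ and zeros elsewhere.
    Since $M$ has rank $r$, we have $M=H^*+S(H^*)$ with $H^*\in\mathcal K$.
    Varying one factor at a time shows that $S$ is $C\eta$-Lipschitz on $\mathcal K$ in the Frobenius norm.
    The iteration is
    \begin{align}\label{eq:iter}
        X^{(k)}=H^{(k)}+S(H^{(k)}),\qquad H^{(k+1)}=\Pi_{\mathcal K}\big(H^{(k)}-P_\Omega(X^{(k)}-M)\big).
    \end{align}
    Here $\Pi_{\mathcal K}$ is the Frobenius projection onto the convex set $\mathcal K$.
    It deletes the lower right block and clips the singular values of $H_{11}-I_r$, $H_{12}$ and $H_{21}$ at $3\eta$.
    Only observed entries of $M$ are used.

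    By Theorem \ref{thm:cond} and the support of $w$, we have $\norm w_\infty\norm{P_\Omega H}_F^2\geq(1-\eta)\norm H_F^2$ on $T$.
    Each $H\in T_0$ can be written as $H^{(0)}Q+Q'H^{(0)}$ with $\norm Q_F,\norm{Q'}_F\leq\norm H_F$.
    It is thus within $6\eta\norm H_F$ of $MQ+Q'M\in T$.
    For small $\eta$, it follows that $\norm{P_\Omega H}_F^2\geq\gamma\norm H_F^2$ on $T_0$, where $\gamma=1/(4\norm w_\infty)$.
    So, if $P_{T_0}$ is the orthogonal projection onto $T_0$, the operator $P_{T_0}P_\Omega$ on $T_0$ has its spectrum in $[\gamma,1]$.
    The map $\Pi_{\mathcal K}=\Pi_{\mathcal K}P_{T_0}$ is nonexpansive and fixes $H^*$, and therefore
    \begin{align*}
        \|H^{(k+1)}-H^*\|_F\leq(1-\gamma+C\eta)\|H^{(k)}-H^*\|_F\leq(1-\gamma/2)\|H^{(k)}-H^*\|_F.
    \end{align*}
    Finally, $\|X^{(k)}-M\|_F\leq2\|H^{(k)}-H^*\|_F$ and $\|H^{(0)}-H^*\|_F\leq6\eta\sqrt r\leq\norm M_F/2$.
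    Taking $c\leq\gamma/2$ and undoing the rescaling completes the proof.
    \end{enumerate}
\end{proof}

\end{document}
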